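# A Short Proof of the Support Recovery Guarantees for Binary Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

Binary least squares (BLS) is a greedy algorithm that estimates a $K$-sparse vector with entries in $\{0,1\}$ from linear measurements. Wen proved that, if the noise has Euclidean norm at most $\epsilon$ and the algorithm stops once the residual has norm at most $\epsilon$, then BLS finds the support under either a mutual coherence condition or the restricted isometry condition $(\sqrt{K+1}+1)\delta_{K+1}+2\epsilon<1$. This paper gives short, self-contained proofs of both theorems. Under the coherence condition, a single threshold separates correct indices from incorrect ones, and this also settles when the algorithm stops. Under the restricted isometry condition, we write the average advantage of the correct indices as a combination of squared norms and a noise term, and apply the definition of the restricted isometry constant term by term. This argument needs only the weaker condition $(\sqrt K+1)\delta_{K+1}+2\epsilon<1$.

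*Mathematics subject classification:* 94A12, 65F22.

*Key words:* Binary sparse signal, Support recovery, Binary least squares, Restricted isometry property.

## 1. Introduction

Consider the linear model

$$y=Ax+w,\qquad \|w\|_2\le\epsilon, \tag{1.1}$$

where $y\in\mathbb R^m$, $A\in\mathbb R^{m\times n}$ and $\epsilon\ge0$ are known. Throughout, $x$ is *binary $K$-sparse*: $x\in\{0,1\}^n$ and its support $\Omega$ has at most $K$ elements, where $K\ge1$. The task of finding $\Omega$ occurs in group testing [5] and in generalized space shift keying detection [6].

Two greedy methods designed for this task are binary matching pursuit [13] and binary least squares (BLS) [12]. They are counterparts of orthogonal matching pursuit (OMP) and orthogonal least squares, in which every selected coefficient is set to $1$. Their guarantees involve two quantities. The mutual coherence [4] of a matrix with nonzero columns $A_i$ is

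$$\mu=\max_{i\ne j}\frac{|A_i^\top A_j|}{\|A_i\|_2\|A_j\|_2}. \tag{1.2}$$

The restricted isometry property (RIP) [3] is measured by the least constant $\delta_k$ such that

$$(1-\delta_k)\|z\|_2^2\le\|Az\|_2^2\le(1+\delta_k)\|z\|_2^2 \tag{1.3}$$

for every $z$ with at most $k$ nonzero entries.

Let $\alpha=\max_i\|A_i\|_2$ and $\beta=\min_i\|A_i\|_2$. The main results of Wen [12, Theorems 3.1 and 3.2] say that BLS, stopped when the residual has norm at most $\epsilon$, returns $\Omega$ within $K$ iterations if either

$$\mu<\frac{\beta^2}{(2K-1)\alpha^2},\qquad \epsilon<\frac{\beta^2-(2K-1)\alpha^2\mu}{2\alpha}, \tag{1.4}$$

or

$$\delta_{K+1}<\frac1{\sqrt{K+1}+1},\qquad \epsilon<\frac{1-(\sqrt{K+1}+1)\delta_{K+1}}2. \tag{1.5}$$

The proof under (1.5) takes three estimates from [13] and one from [10]. The central one is a correlation gap inequality of the kind developed for the sharp analysis of OMP in [8, 14]. Li and Chen [7] also give coherence and RIP conditions for an algorithm named binary least squares. We have seen only the abstract of [7], so our comparisons are with [12].

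This paper proves the following results directly from the definitions, all for the stopping condition above.

- BLS recovers $\Omega$ under (1.4). One estimate gives both correct selection and correct termination (Theorem 3.1).
- BLS recovers $\Omega$ if $(\sqrt K+1)\delta_{K+1}+2\epsilon<1$, which follows from (1.5). One identity replaces the correlation gap inequality (Theorem 3.2).
- If all columns have the same norm, then $\sqrt{K+1}\,\delta_{K+1}+2\epsilon<1$ is sufficient. This reproves [12, Corollary 3.2] (Corollary 3.1).

Section 2 recalls the algorithm and isolates the induction shared by the proofs. Section 3 proves the three results and compares the arguments with earlier ones. Section 4 concludes.

**Notation.** For $S\subseteq\{1,\dots,n\}$, $|S|$ is its cardinality and $S^c$ its complement. An empty sum is zero. For $r\in\mathbb R^m$, the *score* of the index $i$ is

$$f_i(r)=A_i^\top r-c_i,\qquad\text{where } c_i=\tfrac12\|A_i\|_2^2 .$$

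## 2. The BLS Algorithm

Since $\|r-A_i\|_2^2=\|r\|_2^2-2f_i(r)$, the column with the highest score is the one nearest to $r$. BLS repeatedly subtracts the nearest unused column from the residual.

**Algorithm 2.1** (BLS [12]). Set $k=0$, $r^0=y$ and $\Gamma_0=\emptyset$. While $\|r^k\|_2>\epsilon$:

1. Choose $i\in\Gamma_k^c$ that maximizes $f_i(r^k)$, breaking ties arbitrarily.
2. Set $\Gamma_{k+1}=\Gamma_k\cup\{i\}$ and $r^{k+1}=r^k-A_i$, and increase $k$ by one.

Output $\Gamma_k$.

We call $r$ an *$S$-residual* if

$$r=\sum_{l\in S}A_l+v\qquad\text{for some } v \text{ with } \|v\|_2\le\epsilon. \tag{2.1}$$

**Lemma 2.1.** *Suppose that every $S$-residual $r$ with $1\le|S|\le K$ satisfies*

- *(C1) $\|r\|_2>\epsilon$;*
- *(C2) $\max_{i\in S}f_i(r)>f_j(r)$ for all $j\notin S$.*

*Then, for binary $K$-sparse $x$ in (1.1), BLS stops after exactly $|\Omega|$ iterations and outputs $\Omega$.*

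*Proof.* Suppose $\Gamma_k\subseteq\Omega$, as is true for $k=0$, and let $S=\Omega\setminus\Gamma_k$. Then $r^k=\sum_{l\in S}A_l+w$ is an $S$-residual. If $S$ is empty, then $r^k=w$, so BLS stops and outputs $\Omega$. Otherwise BLS continues by (C1), and since $S\subseteq\Gamma_k^c$, it selects an element of $S$ by (C2). Thus each iteration removes one element from $S$. □

## 3. Sufficient Conditions for Support Recovery with BLS

In this section we verify (C1) and (C2), first from the mutual coherence and then from the RIP.

### 3.1. The condition based on mutual coherence

Since $\epsilon\ge0$, the two inequalities in (1.4) are together equivalent to (3.1) below.

**Theorem 3.1.** *Let $x$ in (1.1) be binary $K$-sparse. If $A$ has nonzero columns and*

$$(2K-1)\alpha^2\mu+2\alpha\epsilon<\beta^2, \tag{3.1}$$

*then BLS stops after exactly $|\Omega|\le K$ iterations and outputs $\Omega$.*

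*Proof.* Let $r$ be as in (2.1) with $|S|\le K$, where $S$ may be empty. Put $\chi_i=1$ for $i\in S$ and $\chi_i=0$ otherwise. For every $i$, the set $S\setminus\{i\}$ has at most $K-\chi_i$ elements. Hence, by (1.2), the Cauchy–Schwarz inequality and (3.1),

$$
\begin{aligned}
\big|f_i(r)-(2\chi_i-1)c_i\big|&=\Big|\sum_{l\in S\setminus\{i\}}A_i^\top A_l+A_i^\top v\Big|\\
&\le(K-\chi_i)\alpha^2\mu+\alpha\epsilon\;<\;c_i+\big(\tfrac12-\chi_i\big)\alpha^2\mu,
\end{aligned}
$$

where we used $\beta^2/2\le c_i$. Taking $\chi_i=1$ and $\chi_i=0$ in turn gives

$$S=\{i:\ f_i(r)>\alpha^2\mu/2\}. \tag{3.2}$$

This proves (C2). It also shows that $r$ determines $S$. A vector of norm at most $\epsilon$ is an $\emptyset$-residual, so it cannot also be an $S$-residual with $1\le|S|\le K$. This proves (C1), and Lemma 2.1 applies. □

Taking $\alpha=\beta=1$ gives the result for normalized columns in [12, Corollary 3.1].

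### 3.2. The condition based on the RIP

The next theorem contains [12, Theorem 3.2], because (1.5) implies (3.3).

**Theorem 3.2.** *Let $x$ in (1.1) be binary $K$-sparse. If*

$$(\sqrt K+1)\,\delta_{K+1}+2\epsilon<1, \tag{3.3}$$

*then BLS stops after exactly $|\Omega|\le K$ iterations and outputs $\Omega$.*

*Proof.* Write $\delta=\delta_{K+1}$, and note that $\delta+2\epsilon<1$. Let $r$ be as in (2.1) with $1\le s:=|S|\le K$, and put $a=s^{-1/2}\sum_{i\in S}A_i$. Then $r=\sqrt s\,a+v$, and (1.3) gives (C1):

$$\|r\|_2\ge\|a\|_2-\epsilon\ge\sqrt{1-\delta}-\epsilon\ge1-\delta-\epsilon>\epsilon.$$

For (C2), fix $j\notin S$ and put $b=A_j$. The vectors $a$ and $b$ are the images under $A$ of two orthonormal vectors supported in $S\cup\{j\}$. So (1.3) gives

$$(1-\delta)(p^2+q^2)\le\|pa+qb\|_2^2\le(1+\delta)(p^2+q^2),\qquad p,q\in\mathbb R. \tag{3.4}$$

It suffices to show that the *average* score on $S$ exceeds the score of $j$. The difference is

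$$g:=\frac1s\sum_{i\in S}f_i(r)-f_j(r)=\|a\|_2^2-\sqrt s\,a^\top b+\tfrac12\|b\|_2^2-\bar c+\eta, \tag{3.5}$$

where $\bar c=\frac1s\sum_{i\in S}c_i$ and $\eta=(a/\sqrt s-b)^\top v$. By (1.3), $\bar c\le(1+\delta)/2$. By (3.4), $|\eta|\le\sqrt{(1+\delta)(1+1/s)}\,\epsilon\le2\epsilon$. Now rewrite (3.5) in terms of squares and apply (3.4) to each:

$$
\begin{aligned}
g&=\frac{\sqrt s+1}4\|a-b\|_2^2-\frac{\sqrt s-1}4\|a+b\|_2^2+\frac12\|a\|_2^2-\bar c+\eta\\
&\ge\frac{\sqrt s+1}2(1-\delta)-\frac{\sqrt s-1}2(1+\delta)+\frac{1-\delta}2-\frac{1+\delta}2-2\epsilon\\
&=1-(\sqrt s+1)\delta-2\epsilon\;>\;0.
\end{aligned}\tag{3.6}
$$

This proves (C2), and Lemma 2.1 applies. □

When the column norms are equal, two terms of (3.5) cancel and the condition can be relaxed.

**Corollary 3.1.** *Let $x$ in (1.1) be binary $K$-sparse. If all columns of $A$ have the same norm and $\sqrt{K+1}\,\delta_{K+1}+2\epsilon<1$, then BLS stops after exactly $|\Omega|\le K$ iterations and outputs $\Omega$.*

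*Proof.* In the preceding proof, everything before (3.6) used only $\delta+2\epsilon<1$, so it remains valid. Now $\bar c=\frac12\|b\|_2^2$. Put $t=\sqrt{s+1}$, so that $(1\pm t)^2+s=2t(t\pm1)$. By (3.5) and (3.4),

$$
\begin{aligned}
g&=\frac{\|(1+t)a-\sqrt s\,b\|_2^2-\|(1-t)a-\sqrt s\,b\|_2^2}{4t}+\eta\\
&\ge\frac{(1-\delta)(t+1)-(1+\delta)(t-1)}2-2\epsilon=1-t\delta-2\epsilon>0.
\end{aligned}
$$

Hence (C2) holds, and Lemma 2.1 applies. □

### 3.3. Comparison with existing proofs

The induction in Lemma 2.1 is the usual one for greedy algorithms and is also used in [12]. The inner product bounds in Theorem 3.1 are likewise standard; see [11] for OMP, [1, Theorem 4] for thresholding, and [12] for BLS. The simplification lies in stating their outcome as (3.2) and allowing $S=\emptyset$. Correct termination then follows at once, whereas [12] proves it separately through an eigenvalue bound from the Gerschgorin theorem.

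For the RIP theorem, the proof in [12] picks a correct index of largest absolute correlation and uses [10, Proposition 3.2] to show that this correlation is positive. It then quotes the correlation gap inequality, the noise estimate and the termination estimate from [13]. The column norm terms $c_i$ and $c_j$ are treated as errors added to the correlation gap.

Our proof averages the scores, so it needs no distinguished correct index and no sign argument. It also puts the term $c_j=\frac12\|b\|_2^2$ to use. Together with half of $\|a\|_2^2$, this term forms the symmetric expression

$$\tfrac12\|a\|_2^2-\sqrt s\,a^\top b+\tfrac12\|b\|_2^2,$$

which is diagonal in $a-b$ and $a+b$. For this reason the correlation gap inequality is unnecessary and the constant improves. Bounding the terms of (3.5) separately would give only $\sqrt K+2$, which is too weak to recover (1.5).

Two ingredients come from earlier work. Bounding the best correlation from below by an average over the support appears in Mo and Shen [9], who obtain $\delta_{K+1}<1/(\sqrt K+1)$ for noiseless OMP. Applying the RIP to a difference of squares is the polarization argument of [2]. In particular, the identity used for Corollary 3.1 is a rescaled form of Mo's identity [8, Lemma II.1].

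The coefficient $\sqrt K+1$ in (3.3) is within $1$ of the best possible. For $K\ge2$, the example of [9, Theorem 3.2] has $K+1$ unit columns, of which the first $K$ are orthonormal and the last has inner product $1/K$ with each of the others. The extreme eigenvalues of its Gram matrix are $1\pm1/\sqrt K$, so $\delta_{K+1}=1/\sqrt K$. For $x=(1,\dots,1,0)^\top$ and $\epsilon=0$, all initial scores equal $1/2$, and BLS may select the wrong index $K+1$. Therefore the coefficient cannot be replaced by a number smaller than $\sqrt K$.

## 4. Conclusion and Future Research Problem

We have proved both recovery theorems of [12] for binary $K$-sparse signals with $\ell_2$-bounded noise, using only the definitions of $\mu$ and $\delta_{K+1}$ and elementary inequalities. The coherence theorem follows from the threshold description (3.2). The RIP theorem follows from the identity (3.6), with $\sqrt{K+1}+1$ lowered to $\sqrt K+1$.

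A natural next question is whether averaging the scores gives an equally short analysis of the variant suggested in [12], which selects several indices in each iteration.

## References

[1] Z. Ben-Haim, Y.C. Eldar, and M. Elad, Coherence-based performance guarantees for estimating a sparse vector under random noise, *IEEE Trans. Signal Process.*, **58**:10 (2010), 5030–5043.

[2] E.J. Candès, The restricted isometry property and its implications for compressed sensing, *C. R. Math. Acad. Sci. Paris*, **346** (2008), 589–592.

[3] E.J. Candès and T. Tao, Decoding by linear programming, *IEEE Trans. Inf. Theory*, **51**:12 (2005), 4203–4215.

[4] D.L. Donoho and X. Huo, Uncertainty principles and ideal atomic decomposition, *IEEE Trans. Inf. Theory*, **47**:7 (2001), 2845–2862.

[5] A.C. Gilbert, M.A. Iwen, and M.J. Strauss, Group testing and sparse signal recovery, in: *Proceedings of the 42nd Asilomar Conference on Signals, Systems and Computers*, (2008), 1059–1063.

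[6] J. Jeganathan, A. Ghrayeb, and L. Szczecinski, Generalized space shift keying modulation for MIMO channels, in: *IEEE 19th International Symposium on Personal, Indoor and Mobile Radio Communications*, (2008), 1–5.

[7] H. Li and Q. Chen, Binary sparse signal recovery with binary least squares, *J. Inverse Ill-Posed Probl.*, (2025), doi:10.1515/jiip-2023-0008.

[8] Q. Mo, A sharp restricted isometry constant bound of orthogonal matching pursuit, *arXiv:1501.01708*, 2015.

[9] Q. Mo and Y. Shen, A remark on the restricted isometry property in orthogonal matching pursuit, *IEEE Trans. Inf. Theory*, **58**:6 (2012), 3654–3656.

[10] D. Needell and J.A. Tropp, CoSaMP: Iterative signal recovery from incomplete and inaccurate samples, *Appl. Comput. Harmon. Anal.*, **26**:3 (2009), 301–321.

[11] J.A. Tropp, Greed is good: Algorithmic results for sparse approximation, *IEEE Trans. Inf. Theory*, **50**:10 (2004), 2231–2242.

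[12] J. Wen, Binary least squares: An algorithm for binary sparse signal recovery, *J. Comput. Math.*, **43**:2 (2025), 493–514.

[13] J. Wen and H. Li, Binary sparse signal recovery with binary matching pursuit, *Inverse Problems*, **37**:6 (2021), 065014.

[14] J. Wen, Z. Zhou, J. Wang, X. Tang, and Q. Mo, A sharp condition for exact support recovery with orthogonal matching pursuit, *IEEE Trans. Signal Process.*, **65**:6 (2017), 1370–1382.
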